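# Approximability of $\ell_0$ minimization problems: exact condition number thresholds for the constrained forms, with or without non-negativity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantees of sparse approximation algorithms degrade with the condition number $\kappa$ of the Gram matrix of the dictionary. This paper determines how much of this degradation is unavoidable. Unless P = NP, for every fixed $\kappa>1$, the polynomial time approximation threshold is exactly $\kappa$ for both constrained $\ell_0$ problems. For the penalized problem, it lies between $(1+\sqrt\kappa)/4$ and $(1+\sqrt\kappa)/2$. For the error-constrained problem, the threshold is reached by the Lasso followed by a least-squares refit, with a guarantee that only involves a restricted condition number. The lower bound proves a conjecture of Axiotis and Sviridenko under P ≠ NP, whereas the previous proof assumed the Small-Set Expansion Hypothesis. The same bounds hold when the unknown vector is constrained to be non-negative.**

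## I. INTRODUCTION

Many inverse problems in signal processing and statistics consist in explaining a vector $\boldsymbol y\in\mathbb R^m$ with few columns of an $m\times n$ dictionary $A$. With $f(\boldsymbol x):=\|\boldsymbol y-A\boldsymbol x\|_2^2$, the three usual formulations are

$$\min_{f(\boldsymbol x)\le\epsilon^2}\|\boldsymbol x\|_0 \tag{$\ell_0C$}$$

$$\min_{\|\boldsymbol x\|_0\le K} f(\boldsymbol x) \tag{$\ell_0C'$}$$

$$\min_{\boldsymbol x}\ F(\boldsymbol x):=f(\boldsymbol x)+\lambda\|\boldsymbol x\|_0 . \tag{$\ell_0P$}$$

When $\boldsymbol x$ represents intensities or concentrations, one also imposes $\boldsymbol x\ge\boldsymbol 0$. The resulting problems are denoted by $(\ell_0C+)$, $(\ell_0C'+)$ and $(\ell_0P+)$.

All six problems are NP-hard [1–3]. Nguyen, Soussen, Idier and Djermoune [1], who treated the penalized and non-negative cases, asked how well they can be approximated. For arbitrary dictionaries, $(\ell_0C)$ is very hard to approximate [4, 5]. However, the guarantees of practical algorithms have been expressed in terms of the conditioning of $A$ ever since Natarajan's paper [2]. The relevant question is therefore the best ratio that can be guaranteed for a given conditioning.

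Let $\kappa$ bound the ratio of the extreme eigenvalues of $A^TA$. The table gives our answer for every fixed $\kappa>1$, assuming P ≠ NP.

| Problems | Approximation threshold | Algorithm |
|---|---|---|
| $(\ell_0C)$, $(\ell_0C+)$ | exactly $\kappa$ | Lasso and refit |
| $(\ell_0C')$, $(\ell_0C'+)$ | exactly $\kappa$ | truncated least squares |
| $(\ell_0P)$, $(\ell_0P+)$ | between $\frac{1+\sqrt\kappa}{4}$ and $\frac{1+\sqrt\kappa}{2}$, and larger than 1 | convex relaxation and thresholding |

The algorithm of the first row also applies to underdetermined dictionaries, with a restricted condition number in place of $\kappa$. The matching lower bound settles a conjecture of Axiotis and Sviridenko [6], which Lin, Mirrokni and Woodruff [7] recently derived from the Small-Set Expansion Hypothesis. The table also shows that the penalized problem is quadratically easier to approximate than the constrained ones.

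Section II reviews earlier analyses and proves the results for signed vectors. Section III treats the non-negative problems, and Section IV lists open questions.

## II. APPROXIMABILITY OF $\ell_0$ MINIMIZATION PROBLEMS

### A. Background on condition numbers and approximation

All inputs are rational, $\|\cdot\|$ is the Euclidean norm, and $[q]=\{1,\dots,q\}$. The all-one vector is $\boldsymbol 1$, and $\boldsymbol 1_S$ is the indicator vector of a set $S$. A vector is $s$-sparse if it has at most $s$ non-zero entries.

Let $\alpha_s$ and $\beta_s$ be the minimum and maximum of $\|A\boldsymbol h\|^2$ over $s$-sparse unit vectors $\boldsymbol h$. The restricted condition number is $\kappa_s=\beta_s/\alpha_s$. We write $\kappa(A)=\kappa_n$, which is the *square* of the usual condition number of $A$. Note that $\kappa_s\le\kappa(A)$ for all $s$.

An algorithm has ratio $\rho$ if, on every feasible instance, it returns a feasible point whose objective is at most $\rho$ times the optimum. The *threshold* of a problem at $\kappa$ is the infimum of the ratios of polynomial time algorithms over instances with $\kappa(A)\le\kappa$.

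Our algorithms use the fact that convex quadratic programs can be solved exactly in polynomial time [8]. Our reductions start from Smooth Label Cover. An instance is a regular graph $(V,E)$, with a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:V\to[R]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$.

The following result is due to Guruswami, Raghavendra, Saket and Wu [9]; see also [10]. For every $\zeta>0$ there is an integer $d$ such that, for every $\gamma>0$ and suitable constants $R,R'$, it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most $\zeta|E|$ edges. This holds for instances with three additional properties:

S1. For each $v$ and $i\ne i'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.

S2. Every preimage $\pi_{e,v}^{-1}(j)$ has at most $d$ elements.

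S3. Every set of $\xi|V|$ vertices contains at least $\xi^2|E|/2$ edges.

### B. Existing analyses

Natarajan [2] analyzed a greedy algorithm whose ratio involves the norm of the pseudo-inverse and the logarithm of the accuracy. Later works consider the task of matching, up to a small additive error, the best residual of a $k$-sparse vector. In terms of a restricted condition number $\kappa$, they use $O(k\kappa)$ columns times a logarithm of the accuracy [11], or $O(k\kappa^2)$ columns [11, 12]. The bound $O(k\kappa)$ was reached by Liu and Barber [13] with modified thresholding operators, and by Axiotis and Sviridenko [6, 14] with adaptive regularization.

Axiotis and Sviridenko conjectured that no polynomial time algorithm achieves a support size $s=O(k\kappa_{s+k}^{1-\gamma})$ with $\gamma>0$ [6, Conjecture 27]. The inapproximability results of [4, 5] do not address this, because they do not control the conditioning. The closest work to ours is [7], which proves the conjecture under a randomized form of the Small-Set Expansion Hypothesis. Its objective combines a graph Laplacian, a ridge term and an all-one linear term.

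Our hard objective has the same form, with the Laplacian replaced by an orthogonal projector, which allows us to start from an NP-hard problem. Encoding labels by linear functions on a product space, with consistency imposed by linear equations, is the method of [9, 10]. The additional ingredient is the superposition of product spaces of different biases in Lemma II.5.

On the algorithmic side, refitting the Lasso is a classical procedure [15, 16], and so is bounding its active set by restricted eigenvalues [17]. We are not aware of an earlier statement of Theorem II.1. For $(\ell_0P)$, we combine two known tools: the minimax concave penalty [18], which corresponds to the perspective relaxation [19], and one hard thresholding step [20].

### C. New analysis on constrained problems: algorithms

**Theorem II.1.** *There is a polynomial time algorithm which, given $A$, $\boldsymbol y$ and $s$, returns an $s$-sparse vector $\boldsymbol x$ with the following property. For every $k\ge1$ such that $s\ge k\,\kappa_{s+k}$, and every $k$-sparse $\boldsymbol x^*$, we have $f(\boldsymbol x)\le f(\boldsymbol x^*)$.*

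The proof has three steps. We bound the loss of a Lasso solution relative to $\boldsymbol x^*$, then the gain obtained by refitting it, and finally we find a regularization parameter for which the gain compensates the loss.

We may assume that $s<n$, that $A\neq0$, and, after clearing denominators, that $A$ and $\boldsymbol y$ have integer entries. Put $\alpha=\alpha_{s+k}$ and $\beta=\beta_s$. Then $\beta\ge1$ and $k/\alpha\le s/\beta$. For $T\subseteq[n]$, let $f_T$ be the minimum of $f$ over vectors supported in $T$.

*1) Loss of a Lasso solution:* For $\tau>0$, let $\boldsymbol u$ minimize $f(\boldsymbol u)+2\tau\|\boldsymbol u\|_1$, and let $\boldsymbol c=A^T(\boldsymbol y-A\boldsymbol u)$. The optimality conditions are

$$\|\boldsymbol c\|_\infty\le\tau,\qquad \langle\boldsymbol c,\boldsymbol u\rangle=\tau\|\boldsymbol u\|_1. \tag{1}$$

Hence the support of $\boldsymbol u$ lies in $J(\tau)=\{i:|c_i|=\tau\}$.

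Suppose that $\boldsymbol u$ is $s$-sparse, and let $\boldsymbol h=\boldsymbol x^*-\boldsymbol u$. By (1),

$$\langle\boldsymbol c,\boldsymbol h\rangle\le\tau(\|\boldsymbol x^*\|_1-\|\boldsymbol u\|_1)\le\tau\sum_{i:\,x_i^*\ne0}|h_i|\le\tau\sqrt k\,\|\boldsymbol h\|.$$

Since $\boldsymbol h$ is $(s+k)$-sparse,

$$f(\boldsymbol x^*)=f(\boldsymbol u)-2\langle\boldsymbol c,\boldsymbol h\rangle+\|A\boldsymbol h\|^2\ge f(\boldsymbol u)-\frac{k\tau^2}{\alpha}\ge f(\boldsymbol u)-\frac{s\tau^2}{\beta}. \tag{2}$$

*2) Gain of the refit:* Let $T$ be a set of $s$ indices containing the support of $\boldsymbol u$, and let $\boldsymbol c_T$ be $\boldsymbol c$ with its entries outside $T$ set to zero. Then

$$f_T\le f(\boldsymbol u+\boldsymbol c_T/\beta)\le f(\boldsymbol u)-\|\boldsymbol c_T\|^2/\beta. \tag{3}$$

Since $\|\boldsymbol c_T\|^2\le s\tau^2$ and $\beta\ge1$, (2) and (3) give

$$f_T-f(\boldsymbol x^*)\le s\tau^2-\|\boldsymbol c_T\|^2. \tag{4}$$

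The right-hand side vanishes if $T\subseteq J(\tau)$. It thus suffices to stop the Lasso when its active set reaches size $s$.

*3) Choice of the parameter:* The Lasso path may be exponentially long [21], so we proceed by bisection. Let $D=\prod_i\max(1,\|A\boldsymbol e_i\|^2)$. Each $f_T$ is the squared distance from $\boldsymbol y$ to the span of some independent columns, hence a quotient of two integer Gram determinants. By Hadamard's inequality, its denominator is at most $D$. We may assume that $\boldsymbol x^*$ is optimal on its support, so that $f(\boldsymbol x^*)$ has the same property. It is then enough to make the right-hand side of (4) smaller than $D^{-2}$.

Set $\tau_1=\|A^T\boldsymbol y\|_\infty+1$, so that $J(\tau_1)$ is empty, and set $\tau_0=1/(3s\tau_1D^2)$. If $|J(\tau_0)|<s$, take $\tau=\tau_0$ and any $T\supseteq J(\tau_0)$ of size $s$. This works because $s\tau_0^2<D^{-2}$.

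Otherwise, bisection maintains $\tau_0\le\tau'<\tau\le\tau_1$ with $|J(\tau')|\ge s>|J(\tau)|$. Let $\boldsymbol u'$ and $\boldsymbol c'$ correspond to $\tau'$. Applying (1) at both parameters, and using $2\tau'\|\boldsymbol u'\|_1\le f(\boldsymbol 0)$, we get

$$\|A(\boldsymbol u'-\boldsymbol u)\|^2=\langle\boldsymbol c-\boldsymbol c',\boldsymbol u'-\boldsymbol u\rangle\le(\tau-\tau')(\|\boldsymbol u'\|_1-\|\boldsymbol u\|_1)\le(\tau-\tau')\frac{\|\boldsymbol y\|^2}{2\tau_0}.$$

As $\boldsymbol c-\boldsymbol c'=A^TA(\boldsymbol u'-\boldsymbol u)$, polynomially many steps yield $\|\boldsymbol c-\boldsymbol c'\|_\infty+\tau-\tau'\le\tau_0$. At least $s$ indices then satisfy $|c_i|\ge\tau-\tau_0$. Choose a set $T$ of $s$ such indices containing $J(\tau)$. The right-hand side of (4) is at most $2s\tau_1\tau_0<D^{-2}$.

The algorithm returns a least-squares solution on $T$. It does not use $k$, $\alpha$ or $\beta$. ∎

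**Corollary II.2.** *The thresholds of $(\ell_0C)$ and $(\ell_0C')$ at $\kappa$ are at most $\kappa$.*

For $(\ell_0C)$, run Theorem II.1 for $s=1,\dots,n$ and return the first feasible output. If the optimum is $k\geq1$, this output is $\lceil\kappa k\rceil$-sparse. An exhaustive search over supports of size at most $1/\eta$ then gives the ratio $\kappa+\eta$, for any fixed $\eta>0$.

For $(\ell_0C')$ the argument is folklore. Let $\hat{\boldsymbol x}$ be the least-squares solution, and let $\boldsymbol x$ keep its $K$ entries of largest magnitude. For every $K$-sparse $\boldsymbol x^*$,

$$f(\boldsymbol x)-f(\hat{\boldsymbol x})\le\beta_n\|\boldsymbol x-\hat{\boldsymbol x}\|^2\le\beta_n\|\boldsymbol x^*-\hat{\boldsymbol x}\|^2\le\kappa\,\big(f(\boldsymbol x^*)-f(\hat{\boldsymbol x})\big). \tag{5}$$

Hence $f(\boldsymbol x)\le\kappa f(\boldsymbol x^*)$. ∎

### D. New analysis on constrained problems: hardness

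**Theorem II.3.** *Fix $\kappa>1$ and $0<\eta<\kappa-1$. Problems $(\ell_0C)$ and $(\ell_0C')$ are NP-hard to approximate within $\kappa-\eta$, even when $A$ is square, $\kappa(A)\le\kappa$ and $\boldsymbol y=\boldsymbol 1$. Moreover, given such an $A$, an integer $k\ge1$ and a number $\mu>0$, it is NP-hard to distinguish between the following cases:*

- *(yes) some $k$-sparse $\boldsymbol x\ge\boldsymbol 0$ has $f(\boldsymbol x)\le\mu$;*
- *(no) every $\boldsymbol x$ with $\|\boldsymbol x\|_0\le(\kappa-\eta)k$ has $f(\boldsymbol x)\ge\mu+\eta k/4$.*

The reduction goes from Smooth Label Cover to a subspace, from the subspace to a projector, and from the projector to a dictionary.

*1) Construction of a subspace from Smooth Label Cover:* We write a vector $\boldsymbol b\in\mathbb R^{V\times[R]}$ as a family of blocks $\boldsymbol b_v\in\mathbb R^R$. The next lemma is essentially the decoding step of [9, 10]. We prove it for completeness.

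**Lemma II.4.** *For all $\xi,\theta\in(0,1)$ there is a constant $R$ such that, given a rational subspace $W\subseteq\mathbb R^{V\times[R]}$, it is NP-hard to distinguish between the following cases:*

- *(yes) $W$ contains a vector $\boldsymbol b$ whose blocks are all canonical basis vectors;*
- *(no) for every $\boldsymbol b\in W$ with $\sum_v\|\boldsymbol b_v\|^2\le|V|$, at most $\xi|V|$ blocks have $\|\boldsymbol b_v\|_\infty>\theta$.*

*Proof.* Take $\zeta<\xi^4\theta^4/1024$ and the corresponding $d$. Put $\Lambda=32d^2/(\xi\theta^2)$ and take $\gamma\le\xi^2/(16\Lambda^2)$. Define $W$ by the equations

$$\sum_{i\in\pi_{e,u}^{-1}(j)}b_{u,i}=\sum_{i\in\pi_{e,v}^{-1}(j)}b_{v,i},\qquad e=\{u,v\}\in E,\quad j\in[R']. \tag{6}$$

A labeling that satisfies all edges gives the yes case.

Suppose that some $\boldsymbol b\in W$ violates the no case. By Markov's inequality, there is a set $V_0$ of at least $\xi|V|/2$ vertices with $\|\boldsymbol b_v\|_\infty>\theta$ and $\|\boldsymbol b_v\|^2\le2/\xi$. For $v\in V_0$, call $i$ *visible* if $|b_{v,i}|\ge\theta/(4d)$. Each such $v$ has at most $\Lambda$ visible labels.

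By S3, $V_0$ contains at least $\xi^2|E|/8$ edges. By S1 and regularity, at most $\gamma\Lambda^2|E|$ of them have a map which sends two visible labels to the same value. At least $\xi^2|E|/16$ edges remain.

Let $e=\{u,v\}$ be a remaining edge. Choose $i$ with $|b_{u,i}|>\theta$, and let $j=\pi_{e,u}(i)$. By S2, the invisible labels contribute less than $\theta/4$ in magnitude to each side of (6), and each side has at most one visible label. The left side thus exceeds $3\theta/4$ in magnitude. Hence some $i'\in\pi_{e,v}^{-1}(j)$ has $|b_{v,i'}|\ge\theta/2$.

Now label each $v\in V_0$ independently and uniformly in $\{i:|b_{v,i}|\ge\theta/2\}$, a set of size at most $8/(\xi\theta^2)$. The expected fraction of satisfied edges is at least $(\xi^2/16)(\xi\theta^2/8)^2>\zeta$. ∎

*2) Construction of a projector from the subspace:* We shall map each block $\boldsymbol b_v$ to a linear function of independent biased bits. A canonical basis vector then becomes close to the indicator of a small set. A block with small entries becomes nearly Gaussian, but a Gaussian function still correlates with the indicator of its positive part. To remove this correlation, we superpose layers of geometrically growing sizes, so that a set of any given size interacts significantly with only a few of them.

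**Lemma II.5.** *Fix $\delta\in(0,1)$. Given a rational $n\times n$ orthogonal projector $\Pi$ with $\Pi\boldsymbol 1=\boldsymbol 0$, and an integer $k$ with $1\le k\le\delta n$, it is NP-hard to distinguish between the following cases:*

- *(yes) some set $S$ of size $k$ has $\|(I-\Pi)\boldsymbol 1_S\|^2\le\delta k$;*
- *(no) every set $S\subseteq[n]$ has $\|\Pi\boldsymbol 1_S\|^2\le\delta(|S|+k)$.*

*The ratio $k/n$ can be taken to depend on $\delta$ only.*

*Proof.* Let $L=\lceil66/\delta\rceil$, $q_j=16^j$ for $j\in[L]$, and $q=\sum_jq_j$. Apply Lemma II.4 with $\xi=1/q$ and $\theta=q_L^{-1/2}$. Put $N=q_L^R$.

For each $v\in V$ and $j\in[L]$, create a *layer* of $Nq_j$ indices, made of $Nq_j^{1-R}$ copies of $[q_j]^R$. There are $n=Nq|V|$ indices in total. Set $k=NL|V|$, so that $k/n=L/q\le\delta$.

For $\boldsymbol b\in W$, define $\boldsymbol g_{\boldsymbol b}\in\mathbb R^n$ by its value at a point $\omega$ of layer $(v,j)$:

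$$g_{\boldsymbol b}(v,j,\omega)=\sum_{i=1}^Rb_{v,i}\left(1_{\{\omega_i=1\}}-\frac1{q_j}\right).$$

Let $\Pi$ be the orthogonal projector onto $\{\boldsymbol g_{\boldsymbol b}:\boldsymbol b\in W\}$. It is rational and computable in polynomial time. On each layer, $g_{\boldsymbol b}$ is a sum of independent centered variables. Therefore $\Pi\boldsymbol 1=\boldsymbol 0$, and the averages over layer $(v,j)$ satisfy

$$\mathbb E\,g_{\boldsymbol b}^2=\Big(1-\frac1{q_j}\Big)\frac{\|\boldsymbol b_v\|^2}{q_j},\qquad \mathbb E\,g_{\boldsymbol b}^4\le\frac{3\|\boldsymbol b_v\|^4}{q_j^2}+\frac{\|\boldsymbol b_v\|_\infty^2\|\boldsymbol b_v\|^2}{q_j}. \tag{7}$$

*a) Yes case:* Let $\boldsymbol b\in W$ have blocks $\boldsymbol b_v=\boldsymbol e_{\ell(v)}$. Let $S$ consist of the indices with $\omega_{\ell(v)}=1$. It has $N$ indices in each layer, so $|S|=k$. Moreover,

$$\|(I-\Pi)\boldsymbol 1_S\|^2\le\|\boldsymbol 1_S-\boldsymbol g_{\boldsymbol b}\|^2=N|V|\sum_j\frac1{q_j}\le\frac kL\le\delta k.$$

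*b) No case:* Fix $S$. Let $\boldsymbol g=\boldsymbol g_{\boldsymbol b}$, where $\boldsymbol b\in W$ is normalized by $\sum_v\|\boldsymbol b_v\|^2=|V|$. By (7), $k/2\le\|\boldsymbol g\|^2\le k$.

The vertices with $\|\boldsymbol b_v\|_\infty>\theta$ carry at most $\xi n=k/L$ indices. By the Cauchy–Schwarz inequality, they contribute at most $k/\sqrt L$ to $\langle\boldsymbol g,\boldsymbol 1_S\rangle$.

Consider any other vertex $v$. Put $B_v=(1+\|\boldsymbol b_v\|^2)^{1/2}$, and let $N\sigma_v$ be the number of indices of $S$ in the layers of $v$. Since $\theta^2\le1/q_j$, (7) gives $\mathbb E\,g^2\le B_v^2/q_j$ and $\mathbb E\,g^4\le3B_v^4/q_j^2$. By the Cauchy–Schwarz and Hölder inequalities, layer $(v,j)$ contributes at most

$$NB_v\min\left\{q_j^{1/2},\ 3^{1/4}\sigma_v^{3/4}q_j^{-1/4}\right\}.$$

Use the first bound when $q_j\le\sigma_v$ and the second otherwise. Both sums are geometric, and their total is at most

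$$NB_v\left(\tfrac43+2\cdot3^{1/4}\right)\sqrt{\sigma_v}\le4NB_v\sqrt{\sigma_v}.$$

This bound does not depend on the number of layers. Since $\sum_vB_v^2=2|V|$ and $\sum_v\sigma_v\le|S|/N$, two more applications of the Cauchy–Schwarz inequality give

$$\langle\boldsymbol g,\boldsymbol 1_S\rangle\le\sqrt{\frac kL}\left(\sqrt{32|S|}+\sqrt k\right)\le\sqrt{\frac{33k(|S|+k)}{L}}.$$

Dividing by $\|\boldsymbol g\|$ and maximizing over $\boldsymbol b$, we get $\|\Pi\boldsymbol 1_S\|^2\le66(|S|+k)/L\le\delta(|S|+k)$. ∎

*3) Construction of the dictionary:* By lowering $\kappa$ by at most $\eta/2$ and halving $\eta$, we may assume that $r=\kappa^{-1/2}$ is rational. We must then obtain the gap $\eta k/2$. Apply Lemma II.5 with a rational $\delta\le\eta/(6\kappa^2)$, and set

$$A=I-(1-r)\Pi,\qquad\boldsymbol y=\boldsymbol 1. \tag{8}$$

The matrix $A$ is symmetric, its eigenvalues lie in $\{r,1\}$, and $A\boldsymbol 1=\boldsymbol 1$. Hence $\kappa(A)\le\kappa$ and

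$$f(\boldsymbol x)=\|A(\boldsymbol 1-\boldsymbol x)\|^2=n-2\langle\boldsymbol 1,\boldsymbol x\rangle+\|A\boldsymbol x\|^2.$$

In the yes case, the set $S$ of Lemma II.5 satisfies

$$\|A\boldsymbol 1_S\|^2\le(r^2+\delta)k. \tag{9}$$

In the no case, every set $S$ satisfies

$$\|A^{-1}\boldsymbol 1_S\|^2=|S|+(\kappa-1)\|\Pi\boldsymbol 1_S\|^2\le|S|+\delta\kappa(|S|+k). \tag{10}$$

*a) Problem $(\ell_0C)$:* Put $\mu=n-\kappa k+\delta\kappa^2k$, which is positive because $n\ge k/\delta$. In the yes case, (9) gives $f(\kappa\boldsymbol 1_S)\le\mu$.

In the no case, let $\boldsymbol x$ have support $S$. Then

$$2\langle\boldsymbol 1,\boldsymbol x\rangle=2\langle A^{-1}\boldsymbol 1_S,A\boldsymbol x\rangle\le\|A^{-1}\boldsymbol 1_S\|^2+\|A\boldsymbol x\|^2,$$

and (10) yields

$$f(\boldsymbol x)\ge n-|S|-\delta\kappa(|S|+k). \tag{11}$$

If $|S|\le(\kappa-\eta)k$, this is at least $\mu+(\eta-3\delta\kappa^2)k\ge\mu+\eta k/2$. This proves the gap statement. Choosing a rational $\epsilon$ with $\mu\le\epsilon^2<\mu+\eta k/2$ proves the hardness of $(\ell_0C)$.

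*b) Problem $(\ell_0C')$:* Take $K=n-k$. In the yes case, (9) gives $f(\boldsymbol 1-\boldsymbol 1_S)\le(r^2+\delta)k$.

In the no case, any $K$-sparse $\boldsymbol x$ vanishes on some set $S$ of size $k$. By (10),

$$k^2=\langle\boldsymbol 1-\boldsymbol x,\boldsymbol 1_S\rangle^2\le f(\boldsymbol x)\,\|A^{-1}\boldsymbol 1_S\|^2\le f(\boldsymbol x)(1+2\delta\kappa)k.$$

The ratio between the two cases is at least $[(r^2+\delta)(1+2\delta\kappa)]^{-1}$, which exceeds $\kappa-\eta$ for small $\delta$. This completes the proof of Theorem II.3. ∎

The conjecture of Axiotis and Sviridenko follows.

**Corollary II.6.** *Fix $C\ge1$ and $0<\gamma\le1$. Unless P = NP, no polynomial time algorithm, given $A$, $\boldsymbol y$ and $k$, returns a vector $\boldsymbol x$ whose support size $s$ and residual satisfy*

$$s\le Ck\,\kappa_{s+k}^{1-\gamma}\qquad\text{and}\qquad f(\boldsymbol x)\le\min_{\|\boldsymbol z\|_0\le k}f(\boldsymbol z)+\tfrac15 .$$

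*Unless NP ⊆ BPP, no bounded-error randomized polynomial time algorithm does so either.*

Indeed, choose $\kappa>2$ with $C\kappa^{1-\gamma}\le\kappa-1$, and take $\eta=1$ in Theorem II.3. Since $\kappa_{s+k}\le\kappa$, the output would have $s\le(\kappa-1)k$ and $f(\boldsymbol x)\le\mu+1/5$ in the yes case. No such vector exists in the no case. ∎

### E. New analysis on the penalized problem

**Theorem II.7.** *Fix $\kappa>1$, and consider $(\ell_0P)$ on instances with $\kappa(A)\le\kappa$.*

*(i) For every $\eta>0$, the ratio $(1+\sqrt\kappa)/2+\eta$ is achievable in polynomial time.*

*(ii) For every fixed rational $\lambda>0$, it is NP-hard to achieve any fixed ratio smaller than $(1+\sqrt\kappa)/4$. It is also NP-hard to achieve some ratio $\rho(\kappa)>1$.*

*1) Construction of an approximate solution:* Compute rational numbers $\beta\ge\beta_n$ and $\theta>0$ such that $\alpha:=\lambda/\theta^2\le\alpha_n$ and $\beta/\alpha$ exceeds $\kappa(A)$ by as little as needed. Put $r=\sqrt{\alpha/\beta}$ and

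$$\varphi(u)=\lambda\left(1-(1-|u|/\theta)_+^2\right)\le\lambda\,1_{\{u\ne0\}}.$$

The function $f(\boldsymbol u)-\alpha\|\boldsymbol u\|^2$ is convex, and $\alpha u^2+\varphi(u)=2\alpha\theta|u|+\alpha(|u|-\theta)_+^2$. Minimizing $f(\boldsymbol u)+\sum_i\varphi(u_i)$ is therefore a convex quadratic program. Let $\boldsymbol u$ be a minimizer, so that

$$f(\boldsymbol u)+\sum_i\varphi(u_i)\le\min F. \tag{12}$$

Let $\boldsymbol z=\boldsymbol u+A^T(\boldsymbol y-A\boldsymbol u)/\beta$ and $c_0=f(\boldsymbol u)-\beta\|\boldsymbol u-\boldsymbol z\|^2$. Expanding $f$ around $\boldsymbol u$ gives $f(\boldsymbol x)\le c_0+\beta\|\boldsymbol x-\boldsymbol z\|^2$ for all $\boldsymbol x$. In particular, $c_0\ge f(\boldsymbol z)\ge0$. The algorithm returns $x_i=z_i$ if $\beta z_i^2>\lambda$, and $x_i=0$ otherwise. Then

$$F(\boldsymbol x)\le c_0+\sum_i\min(\beta z_i^2,\lambda). \tag{13}$$

*2) Analysis of the ratio:* We claim that for all real $u$ and $z$,

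$$\beta(u-z)^2+\varphi(u)\ge\frac{2r}{1+r}\min(\beta z^2,\lambda). \tag{14}$$

By scaling, we may assume that $\beta=\lambda=1$, so that $\varphi(u)=1-(1-r|u|)_+^2$. We may also assume that $u\ge0$ and $z>0$.

If $z\ge1$, replacing $z$ by $1$ and $u$ by $\min(u,1)$ does not increase the left side of (14). For $0\le u\le1$, we have the identity

$$(1-u)^2+\varphi(u)=\frac{2r}{1+r}+(1-r^2)\Big(u-\frac1{1+r}\Big)^2,$$

which proves (14) in this case. If $z<1$, concavity on $[0,\infty)$ gives $\varphi(u)\ge z\varphi(u/z)\ge z^2\varphi(u/z)$, and the claim reduces to the case $z=1$.

Combining (13), (14) and (12), we obtain

$$F(\boldsymbol x)\le\frac{1+r}{2r}\Big(c_0+\beta\|\boldsymbol u-\boldsymbol z\|^2+\sum_i\varphi(u_i)\Big)\le\frac{1+\sqrt{\beta/\alpha}}2\,\min F .$$

This proves (i).

*3) Construction of hard instances:* Multiplying $\boldsymbol y$ by $t$ and $\lambda$ by $t^2$ multiplies $\min F$ by $t^2$. Rational squares are dense, and changing $\lambda$ by a factor close to 1 changes $F$ by a factor close to 1. It thus suffices to treat one value of $\lambda$ for each claim. As before, we may assume that $r=\kappa^{-1/2}$ is rational.

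Write $p=r/(1+r)=a/q$ with integers $a$ and $q$. Put $M=\sqrt{\kappa/(p(1-p))}$, and apply Lemma II.4 with a small $\xi=\delta$ and with $\theta=\delta^2/(2M)$. We use a single copy of $[q]^R$ for each vertex, so that $n=q^R|V|$, and we define

$$g_{\boldsymbol b}(v,\omega)=\sum_ib_{v,i}\left(1_{\{\omega_i\le a\}}-p\right).$$

Let $\Pi$ be the orthogonal projector onto $\{\boldsymbol g_{\boldsymbol b}:\boldsymbol b\in W\}$. Define $A$ and $\boldsymbol y$ by (8), and take $\lambda=1$.

*a) Yes case:* There are $\boldsymbol b\in W$ and a set $S$ of size $pn$ with $\boldsymbol 1_S=p\boldsymbol 1+\boldsymbol g_{\boldsymbol b}$. For $\boldsymbol x=\boldsymbol 1_S/r$, we have $\boldsymbol y-A\boldsymbol x=p\boldsymbol 1-\boldsymbol g_{\boldsymbol b}$, because $1-p/r=p$. Hence

$$F(\boldsymbol x)=p^2n+p(1-p)n+pn=2pn.$$

*b) No case:* Given $\boldsymbol x$, write $\boldsymbol g=\Pi(\boldsymbol 1-\boldsymbol x)=\boldsymbol g_{\boldsymbol b}$ with $\boldsymbol b\in W$. Then $f(\boldsymbol x)=r^2\|\boldsymbol g\|^2+\|\boldsymbol 1-\boldsymbol x-\boldsymbol g\|^2$. Distinguishing whether each $x_i$ is zero or not,

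$$F(\boldsymbol x)\ge r^2\|\boldsymbol g\|^2+\sum_i\min\{(1-g_i)^2,1\}. \tag{15}$$

If $\|\boldsymbol g\|^2>\kappa n$, then $F(\boldsymbol x)>n$. Otherwise $\sum_v\|\boldsymbol b_v\|^2\le M^2|V|$. By Lemma II.4 applied to $\boldsymbol b/M$, all but $\delta|V|$ vertices have $\|\boldsymbol b_v\|_\infty\le\delta^2/2$.

For such a vertex, let $\sigma$ be the standard deviation of $g(v,\omega)$ for uniform $\omega$. If $\sigma<\delta/2$, Chebyshev's inequality gives $\Pr(g\le\delta)\ge3/4$. If $\sigma\ge\delta/2$, we use the Berry–Esseen theorem for independent summands, whose constant is less than 1. It gives

$$|\Pr(g\le0)-1/2|\le\|\boldsymbol b_v\|_\infty/\sigma\le\delta.$$

In both situations, $\Pr(g\le\delta)\ge1/2-\delta$. By (15), $F(\boldsymbol x)\ge(1-\delta)^3(1/2-\delta)n$.

As $\delta\to0$, the ratio between the two cases tends to $1/(4p)=(1+\sqrt\kappa)/4$.

For the last claim, take the instance of Section II-D with $\lambda=(1+\kappa)/2$ and $\delta\kappa\le\lambda-1$. In the yes case, $\min F\le\mu+\lambda k=n-(\kappa-\lambda-\delta\kappa^2)k$. In the no case, (11) gives $\min F\ge n-\delta\kappa k$. For a small fixed $\delta$, the difference is a positive constant times $n$, since $k/n$ is constant. This completes the proof of Theorem II.7. ∎

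Part (ii) covers in particular the range $\lambda\ge3$, which was left open in [1].

## III. APPROXIMABILITY OF NON-NEGATIVE $\ell_0$ MINIMIZATION PROBLEMS

The reduction from signed to non-negative problems in [1] uses the dictionary $[A,-A]$. It cannot be used here, because that dictionary has an infinite condition number. However, the proofs of Section II adapt directly.

**Theorem III.1.** *Theorems II.1, II.3 and II.7 and Corollaries II.2 and II.6 remain true when all vectors $\boldsymbol x$, $\boldsymbol x^*$ and $\boldsymbol z$ in their statements are constrained to be non-negative.*

*1) Hardness:* The vectors used in the yes cases are $\kappa\boldsymbol 1_S$, $\boldsymbol 1-\boldsymbol 1_S$ and $\boldsymbol 1_S/r$, which are non-negative. The bounds in the no cases hold for all real vectors. The reductions therefore apply unchanged.

*2) Problem $(\ell_0C+)$:* In the proof of Theorem II.1, solve the Lasso and the refit over the non-negative orthant. Conditions (1) become $c_i\le\tau$ for all $i$ and $\langle\boldsymbol c,\boldsymbol u\rangle=\tau\|\boldsymbol u\|_1$, and we set $J(\tau)=\{i:c_i=\tau\}$. We still have $\langle\boldsymbol c,\boldsymbol v\rangle\le\tau\|\boldsymbol v\|_1$ for every $\boldsymbol v\ge\boldsymbol 0$. Hence (2) and the bisection estimate are unchanged.

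In (3) and (4), replace $\boldsymbol c_T$ by its positive part, which keeps the trial point non-negative. After bisection, choose $T$ among the indices with $c_i\ge\tau-\tau_0$.

Finally, a non-negative least-squares solution of minimal support uses independent columns and solves the unconstrained problem on them. The bound $D$ on the denominators thus remains valid.

*3) Problem $(\ell_0C'+)$:* Let $\hat{\boldsymbol x}$ be the non-negative least-squares solution. The gradient of $f$ at $\hat{\boldsymbol x}$ is non-negative and vanishes on the support of $\hat{\boldsymbol x}$. The linear term in the expansion of $f$ at $\hat{\boldsymbol x}$ is then zero at the truncation $\boldsymbol x$, and non-negative at any $\boldsymbol x^*\ge\boldsymbol 0$. Therefore (5) still holds.

*4) Problem $(\ell_0P+)$:* Solve the relaxation over $\boldsymbol u\ge\boldsymbol 0$, and set $x_i=0$ whenever $z_i<0$. Such an index contributes $\beta z_i^2$ to the bound (13). This is at most $\beta(u_i-z_i)^2$ because $u_i\ge0$. The other indices are covered by (14). ∎

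Together, Section II and Theorem III.1 establish all the entries of the table in Section I.

## IV. CONCLUSION

Unless P = NP, the condition number of the Gram matrix is exactly the approximation threshold of the constrained $\ell_0$ problems, with or without non-negativity of the unknown. In particular, no polynomial time algorithm improves on the worst-case support guarantee of the refitted Lasso by a constant factor.

The threshold of the penalized problems is of order $\sqrt\kappa$ only. Hence, unless P = NP, no polynomial time reduction from a constrained problem to the penalized one can preserve both the dictionary and the approximation ratio. This strengthens the objection raised in [1] against arguments based on Lagrange multipliers.

Several questions remain open. The threshold of $(\ell_0P)$ is determined only within a factor of 2. Our algorithms for $(\ell_0C')$ and $(\ell_0P)$ are analyzed in terms of $\kappa(A)$, which requires full column rank, and our lower bounds concern fixed values of $\kappa$. Finally, the hard dictionaries are not entrywise non-negative. It would be useful to know whether the thresholds are lower when the dictionary itself is non-negative, as in spectral unmixing and tomography.
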